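# A Short Consistency Proof for Compatibility Estimation from Non-Backtracking Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Langton and Gatterbauer estimate the compatibility matrix $H$ of a sparsely labeled graph by counting paths between labeled nodes. Their main theorem says that non-backtracking paths of length $\ell$ give a consistent estimator of $H^\ell$ and that unrestricted paths do not. We give a short, self-contained proof. One exchange of edge endpoints, applied twice, shows that a random walk sees the classes as a Markov chain with transition matrix $H$. Both halves of the theorem follow together, for all path lengths and every fixed fraction of labels. The proof works directly on simple graphs with exact edge counts. It also makes the degree assumptions explicit and identifies the degenerate matrices for which backtracking does no harm.

## 1 Introduction

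Label propagation in a graph with heterophily needs a *compatibility matrix* $H$, whose entry $H_{ab}$ is the share of class $b$ among the neighbors of class $a$. When labels are scarce, few edges have a label at both ends, and $H$ is hard to measure. Kumar, Langton and Gatterbauer [10] therefore count paths of length $\ell$ between labeled nodes and fit $H^\ell$ to the normalized counts. Their Theorem 4.1 justifies this. On label-balanced graphs with well-behaved degrees, the statistic converges to $H^\ell$ if paths may not backtrack, and it fails to do so otherwise.

> **Example 1.1 (Returning paths).** Label a tenth of the nodes of a 20-regular graph. A labeled node starts 380 non-backtracking paths of length 2, of which about 38 end at a label. It also starts 20 paths that come straight back. All of these end at a label, and none says anything about $H$. A third of the data is thus spurious, however large the graph.

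The argument in [10] is a sketch for $\ell=2$. Two dependencies stand between it and a proof. Edges are dependent because their numbers are fixed and the graph is simple. Paths are dependent because they overlap.

**Our contribution.** We handle the first dependency with one injection and the second with two independent walks. This gives a complete proof of the theorem that uses only textbook probability. It needs no induction on $\ell$, no reduction to fully labeled graphs, and no estimate of the probability that a random multigraph is simple.

**Summary of approach.** (1) Two edge endpoints of the same class can almost always trade partners. This bounds from above the probability that an unexplored edge leads to a given endpoint. The bounds add up to $1+o(1)$, so *no lower bound is needed*. (2) A path count is the mean weight of a random walk. By (1), the walk behaves as on a tree in which each edge applies $H$ once. A walk that ends at distance $j$ from its start therefore reports $H^j$, and $j=\ell$ exactly when it does not backtrack.

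**Outline.** Section 2 fixes the model and reviews earlier work. Section 3 states the exchange lemma, and Section 4 states the theorem. Appendices A.1 and B.1 contain the whole proof. Appendix B.2 adds the orders of bias announced in [10].

## 2 Formal setup and related work

We fix the number of classes $k$, a path length $\ell\ge1$, a label fraction $f\in(0,1]$, and a symmetric doubly stochastic $k\times k$ matrix $H$. Zero entries are allowed.

### 2.1 Graphs with planted compatibilities

There are $n$ nodes, $n/k$ in each class, and $m$ edges. Put $s=2m/k$. A simple graph *realizes* $H$ if, for all classes $a,b$, it has exactly $sH_{ab}$ ordered pairs of adjacent nodes with classes $(a,b)$. We treat two ensembles, and let $n\to\infty$ through values for which they are nonempty.

* **Prescribed degrees.** $G$ is uniform among the simple graphs that realize $H$ and have given degrees $d_v$. These are the quantities controlled by the graph generator of [10].
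* **Free degrees.** $G$ is uniform among all simple graphs that realize $H$, with $d=2m/n>0$ fixed. This is the ensemble in the proof sketch of [10].

Both are known as microcanonical block models [13]. The degree assumptions are left unspecified in [10]. For prescribed degrees we use the following, with an integer $p\ge2$.

**Condition $(\mathrm D_p)$.** The degree distribution within every class converges to the law of one random variable $D$ with $\mathbb P(D\ge2)>0$, and $\frac1n\sum_v d_v^p\to\mathbb ED^p<\infty$.

Subtracting the terms with $d_v\le K$ gives

$$\frac1n\sum_{v:\,d_v>K}d_v^p\;\to\;\eta(K):=\mathbb E[D^p;\,D>K],\qquad\text{where }\lim_{K\to\infty}\eta(K)=0.\tag{1}$$

So the maximum degree $\Delta$ satisfies $\Delta^2=o(n)$, while $s=\Theta(n)$. We write $D_*$ for the size-biased degree, $\mathbb P(D_*=j)=j\,\mathbb P(D=j)/\mathbb ED$, and put $\theta=\mathbb ED_*-1>0$.

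### 2.2 Path statistics

Independently of $G$, choose $\lceil fn/k\rceil$ *seeds* uniformly in each class, and call their set $S$. As in [10], a *path* $(u_0,\dots,u_\ell)$ may repeat nodes. It is *non-backtracking* (NB) if $u_{t-1}\ne u_{t+1}$ for $0<t<\ell$. We call $u_1,\dots,u_{\ell-1}$ its *inner* nodes.

Let $M^{(\ell)}_{ab}$ count the paths of length $\ell$ from a seed of class $a$ to a seed of class $b$. The matrix $M^{(\ell)}_{\rm NB}$ counts only NB paths. Dividing each row by its sum gives the estimators $\hat P^{(\ell)}$ and $\hat P^{(\ell)}_{\rm NB}$. A zero row is replaced by the uniform row.

### 2.3 Earlier consistency arguments

The sketch in [10, Appendix B.1] contains the guiding idea: the class after an NB step is nearly a fresh sample from a row of $H$. It assumes this property and then invokes the law of large numbers for the dependent path counts. We know of no complete earlier proof of the theorem.

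The closest rigorous result is due to Banks, Mohanty and Raghavendra [1, Lemma 4.1 and Section 5]. They obtain NB path statistics for *regular* graphs with exact edge counts by counting partially labeled subgraphs. For *independent* edges, Bordenave, Lelarge and Massoulié [3] and Gulikers, Lelarge and Massoulié [7] couple neighborhoods to branching processes, and Mossel, Neeman and Sly [12] compute moments of weighted path counts. These last three papers address harder problems, with paths of growing length.

**Contrast to our work.** We reveal at most $2\ell$ edges instead of whole neighborhoods, and we do not classify the overlaps of two paths. The tree limit and the use of two independent starting points are standard in local convergence [8]. Weighting a random walk by its degrees is the counting device analyzed by Knuth [9].

### 2.4 Switchings

We represent graphs by pairings, following Bollobás [2]. Bounding edge probabilities by switching edges goes back to McKay [11]. Gao and Ohapkin [6] obtain two-sided conditional bounds for graphs without classes, by counting a three-edge switching in both directions. Swaps that respect a partition of the nodes appear in [4, 5].

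**Contrast to our work.** We use a two-edge swap and count it in one direction only. Applying it once at each end of an edge produces the constant $H_{ab}$ directly from the definition of the ensemble.

## 3 Properties of the random graph

This section concerns prescribed degrees. Free degrees reduce to this case by conditioning.

### 3.1 Following one edge

Give each node $v$ a set of $d_v$ *stubs* (edge endpoints). The set $\Omega_a$ of stubs in class $a$ has size $s$. Call a pairing of all stubs *valid* if it forms a simple graph that realizes $H$. Each such graph comes from exactly $\prod_v d_v!$ pairings. We may thus generate $G$ from a uniform valid pairing $\pi$. Write $\pi(x)$ for the partner of stub $x$.

**Lemma 3.1 (Exchange).** *Let $R$ be a set of $r$ pairs contained in some valid pairing, and suppose $\varepsilon:=(2r+2\Delta(\Delta+1))/s<1$. For all stubs $x\in\Omega_a$ and $y\in\Omega_b$ not used by $R$,*

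$$(1-\varepsilon)^2\;\mathbb P\big(\pi(x)=y\mid R\subseteq\pi\big)\;\le\;H_{ab}/s .$$

As a function of $y$, the right side is a probability distribution: draw a class $b$ from row $a$ of $H$, then draw a uniform stub of $\Omega_b$. Call this an *ideal draw*. By the lemma, the pointwise minimum of the two distributions has mass at least $(1-\varepsilon)^2$. Hence, given $R\subseteq\pi$,

$$\pi(x)\text{ can be coupled to equal an ideal draw with probability at least }1-2\varepsilon.\tag{2}$$

### 3.2 Walking on a tree

Ideal draws suggest the following *tree walk* $(u_0,\dots,u_\ell)$, which creates its nodes as it goes. It starts at a node of class $a$. Every node independently receives a number of stubs distributed as $D_*$, and is independently a seed with probability $f$. In each step the walk picks a uniform stub of its current node. If the stub is already paired, the walk follows it. Otherwise the stub is paired with a stub of a new node, and the walk moves there. The new node's class is drawn from the row of $H$ for the class of the node just left.

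Let $J$ be the distance from $u_0$ to $u_\ell$ in the resulting tree, and put

$$w_j=\mathbb E\big[d_{u_1}\cdots d_{u_{\ell-1}};\ J=j,\ u_0\text{ and }u_\ell\text{ are seeds}\big].$$

Classes have no influence on degrees, seeds or moves. Therefore

$$\mathbb P\big(u_\ell\text{ has class }b\mid\text{degrees, seeds, moves}\big)=(H^J)_{ab}.\tag{3}$$

In a tree, $J\le\ell$ and $J\equiv\ell\pmod 2$, with $J=\ell$ exactly for NB paths. An NB path leaves each inner node $u$ through one of $d_u-1$ stubs, so $w_\ell=f^2\theta^{\ell-1}>0$. Also $w_{\ell\bmod2}>0$, because the walk may go back and forth on its first edge throughout.

## 4 Consistency of the path statistics

### 4.1 Limits

**Theorem 4.1 (Consistency; precise form of [10, Theorem 4.1]).**

1. *For free degrees, and for prescribed degrees satisfying $(\mathrm D_2)$,*
$$\hat P^{(\ell)}_{\rm NB}\to H^\ell\quad\text{in probability.}$$
2. *Let $\ell\ge2$. For free degrees, and for prescribed degrees satisfying $(\mathrm D_p)$ with $p=\lfloor\ell/2\rfloor+1$,*
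$$\hat P^{(\ell)}\to Q_\ell:=\frac{\sum_jw_jH^j}{\sum_jw_j}\quad\text{in probability.}$$
*Moreover, $Q_\ell\ne H^\ell$ if and only if $H^\ell\neq H^{\ell\bmod2}$.*

*For free degrees, the weights $w_j$ are those of $D\sim\mathrm{Poisson}(d)$.*

The exceptions in part 2 are $H^2=I$ for even $\ell$ and $H^3=H$ for odd $\ell$. They are not listed in [10], but both estimators are consistent there, so they must be excluded. For $\ell=1$ the two estimators coincide.

The hypotheses allow power laws. For instance, if the $i$-th node of each class has degree $\lceil c(n/i)^{0.3}\rceil$, then $(\mathrm D_3)$ holds. Part 1 then applies to every $\ell$, and part 2 to $2\le\ell\le5$.

> **Example 4.2 (Example 1.1 continued).** For $\ell=2$ we have $w_0=f$ and $w_2=f^2\theta$, so $Q_2=(I+f\theta H^2)/(1+f\theta)$. Take $\theta=19$, $f=0.1$, and the matrix of [10, Example 4.2], whose square has diagonal $0.44$. The diagonal of $\hat P^{(2)}_{\rm NB}$ tends to $0.44$. That of $\hat P^{(2)}$ tends to about $0.63$.

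### 4.2 Orders of bias

The text before the theorem in [10] also announces biases of order $1/m$ and $1/d$. Condition $(\mathrm D_p)$ carries no rate, so we prove these under explicit hypotheses. Both statements include the ensemble for which [10] argues them.

**Proposition 4.3 (Bias).**

1. *Suppose the degrees are free, or every class has exactly the degree distribution of a fixed bounded $D$ with $\mathbb P(D\ge2)>0$. Then $\mathbb E\hat P^{(\ell)}_{\rm NB}=H^\ell+O(1/m)$ as $n\to\infty$.*
2. *If $D=d$ or $D\sim\mathrm{Poisson}(d)$, then $Q_\ell=H^\ell+O(1/d)$ as $d\to\infty$.*

## 5 Conclusions

Consistency comes from one approximate symmetry: stubs of the same class are interchangeable. A path therefore measures the power of $H$ given by the distance it actually travels. NB paths travel the full distance, and all other paths mix in lower powers. As in the theorem of [10], the classes are balanced and $\ell$ and $f$ are fixed. We have not studied how fast $f$ may tend to zero.

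## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

All probabilities are conditional on $R\subseteq\pi$. Let $x'$ be an independent uniform stub of $\Omega_a$. Say that $x,\pi(x),x',\pi(x')$ lie at the nodes $u,v,u',v'$. Exchanging the partners of $x$ and $x'$ replaces the edges $uv,u'v'$ by $uv',u'v$. This preserves all degrees and the edge counts between classes.

The new pairing is valid and contains $R$ unless

* $x'$ is used by $R$, or
* $u'$ is $v$ or a neighbor of $v$, or
* $v'$ is $u$ or a neighbor of $u$.

For every $\pi$, these cases exclude at most $2r+2\Delta(\Delta+1)=\varepsilon s$ choices of $x'$. For fixed $x'$ the exchange is injective, and it hands the old partner of $x$ to $x'$. Since $(\pi,x')$ is uniform, every set $B$ of stubs satisfies

$$(1-\varepsilon)\,\mathbb P(\pi(x)\in B)\le\mathbb P(\pi(x')\in B).$$

Apply this to $x$ with $B=\{y\}$. Then apply it to $y$ with $B=\Omega_a$ and a uniform $y'\in\Omega_b$:

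$$
\begin{aligned}
(1-\varepsilon)^2\,\mathbb P(\pi(x)=y)&\le(1-\varepsilon)\,\mathbb P(\pi(x')=y)
=\frac{1-\varepsilon}{s}\,\mathbb P(\pi(y)\in\Omega_a)\\
&\le\frac1s\,\mathbb P(\pi(y')\in\Omega_a)=\frac{H_{ab}}s .
\end{aligned}
$$

The last equality holds because every valid pairing sends exactly $sH_{ab}$ stubs of $\Omega_b$ into $\Omega_a$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Steps (1)–(4) treat prescribed degrees. Fix classes $a,b$, and let $sA$ be the $(a,b)$ entry of $M^{(\ell)}_{\rm NB}$ or of $M^{(\ell)}$. In the first case take $p=2$.

**(1) A count is the mean weight of a walk.** Start at the node of a uniform stub of $\Omega_a$. Take $\ell$ steps in $G$, each through a uniform stub of the current node. A given path that starts in class $a$ has probability $1/(s\,d_{u_1}\cdots d_{u_{\ell-1}})$. Let $Z=d_{u_1}\cdots d_{u_{\ell-1}}$ if the path is counted by $sA$, and $Z=0$ otherwise. Then $A=\mathbb E[Z\mid\pi,S]$.

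By Eq. (3), the mean of the same weight for the tree walk is

$$z=w_\ell(H^\ell)_{ab}\ \text{ for NB paths},\qquad z=\sum_jw_j(H^j)_{ab}\ \text{ for all paths}.$$

We show that $A\to z$. Define $Z_K$, $A_K$ and $z_K$ by discarding the paths that have an inner node of degree above $K$.

**(2) Two walks give concentration.** Run two walks on the same $(\pi,S)$, one after the other, with independent choices. Reveal pairs and seed marks only when a walk meets them. Given the history, $\pi$ is uniform among the valid pairings that contain the at most $2\ell$ revealed pairs. So Eq. (2) applies with $\varepsilon=o(1)$: up to an error of probability $o(1)$, each step through an unrevealed stub is an ideal draw.

Each start and each ideal draw selects a uniform stub of some class. Whatever the class and the history, the node of this stub

* has been visited before with probability $O(\Delta/s)=o(1)$;
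* has a degree whose law tends to that of $D_*$ in total variation;
* if new, is a seed with conditional probability $f+O(1/n)$.

Steps through revealed stubs retrace known edges, as in the tree walk. There are only two starts and $2\ell$ steps. So we can couple the two walks with two *independent* tree walks such that, with probability $1-o(1)$, they have the same classes, degrees, seed marks and repetitions of nodes. Their weights $Z_K,Z_K'$ are bounded by $K^{\ell-1}$ and are independent given $(\pi,S)$. Hence

$$\mathbb E(A_K-z_K)^2=\mathbb E\big[(Z_K-z_K)(Z'_K-z_K)\big]\to0 .$$

For bounded degrees, this already proves $A\to z$.

**(3) High degrees contribute little.** Put $\gamma_v=d_v\sqrt{2/s}$. For large $n$ we have $\gamma_v\le1$ and $(1-\varepsilon)^2\ge\frac12$. Let $F$ be a set of at most $\ell$ node pairs. Choosing stubs for them and applying Lemma 3.1 to one pair at a time gives

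$$\mathbb P(F\subseteq G)\le\prod_{uv\in F}\frac{2d_ud_v}{s}=\prod_v\gamma_v^{\deg_Fv}.$$

Group the discarded paths by which positions coincide and by the position of an inner node of degree above $K$. The number of groups depends only on $\ell$. In each group, take for $F$ the edges specified below and sum over the nodes. This bounds the expected number of paths by a product with one factor $\sum_v\gamma_v^j$ for each distinct node, where $j$ is its degree in $F$. For $1\le j\le p$ this factor is $O(s^{1-j/2})$. One of the sums runs only over $d_v>K$, which by Eq. (1) multiplies its bound by $\eta(K)+o(1)$.

* *NB paths.* Let $F$ contain all edges of the path. Inner nodes have $j\ge2$, and there are at most two other nodes. Since $\gamma_v\le1$, we may lower $j$ to 2 for the former and to 1 for the latter. The powers of $s$ then multiply to at most $s$.
* *All paths.* Let $F$ be the tree of edges through which nodes are first entered. A node occupies at most $\lfloor\ell/2\rfloor$ of the positions $1,\dots,\ell-1$, so $j\le\lfloor\ell/2\rfloor+1=p$. In a tree $\sum(1-j/2)=1$, so the powers of $s$ multiply to $s$.

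In both cases $\limsup_n\mathbb E(A-A_K)\le C\eta(K)$, with $C$ independent of $K$. For $L>K$, step (2) gives $z_L-z_K=\lim_n\mathbb E(A_L-A_K)\le C\eta(K)$. By monotone convergence, $z$ is finite and $z-z_K\le C\eta(K)$. Thus $\limsup_n\mathbb E|A-z|\le2C\eta(K)$ for every $K$, and $A\to z$ in probability.

**(4) Reading off the limits.** We have shown that

$$M^{(\ell)}_{\rm NB}/s\to w_\ell H^\ell,\qquad M^{(\ell)}/s\to\sum_jw_jH^j .$$

Every power of $H$ is doubly stochastic, so row normalization gives the limits $H^\ell$ and $Q_\ell$. (The other two normalizations in [10] give the same limits, for the same reason.)

The symmetric matrix $\sum_jw_j(H^j-H^\ell)$ has eigenvalues $\sum_jw_j(\lambda^j-\lambda^\ell)$, where $\lambda\in[-1,1]$ runs over the eigenvalues of $H$. Only indices $j\le\ell$ with $j\equiv\ell\pmod2$ occur. For fixed $\lambda$, the differences $\lambda^j-\lambda^\ell$ therefore share one sign, and their absolute value is largest at $j_0=\ell\bmod2$. Since $w_{j_0}>0$, the sum vanishes exactly when $\lambda^{j_0}=\lambda^\ell$. So $Q_\ell=H^\ell$ exactly when $H^{j_0}=H^\ell$.

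**(5) Free degrees.** Given its degrees, $G$ belongs to the prescribed ensemble, so we only have to check $(\mathrm D_p)$. For each unordered pair of classes, the edges form an independent uniform subset of fixed size. Hence a set $F$ of boundedly many node pairs satisfies

$$\mathbb P(F\subseteq G)=\Big(\frac{dk}n\Big)^{|F|}\Big(\prod_{uv\in F}H_{c(u)c(v)}+O(1/n)\Big),\tag{4}$$

where $c(u)$ is the class of $u$. Write $(x)_j$ for the falling factorial. Summing Eq. (4) over lists of neighbors gives $\mathbb E[(d_u)_i(d_v)_j]=d^{i+j}+O(1/n)$ for $u\ne v$ and $i,j\ge0$. By Chebyshev's inequality, the average of $(d_v)_j$ over each class tends in probability to $d^j$, the $j$-th factorial moment of $\mathrm{Poisson}(d)$.

Every subsequence thus has a further subsequence along which all these averages converge almost surely. Along it, the method of moments gives $(\mathrm D_p)$ for every $p$, with $D\sim\mathrm{Poisson}(d)$. Apply steps (1)–(4) conditionally on the degrees. Bounded convergence of the conditional error probabilities finishes the proof. ∎

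### B.2 Proof of Proposition 4.3

**(1)** Use $A$ and $z$ from B.1, for NB paths. We claim that

$$\mathbb EA=z+O(1/n),\qquad\mathbb E(A-z)^2=O(1/n).\tag{5}$$

For bounded $D$, take $K=\Delta$ in step (2) of B.1. Every coupling error there is then $O(1/n)$, which gives Eq. (5).

For free degrees we use the usual moment count. Here $z=f^2d^{\ell-1}(H^\ell)_{ab}$ and $s=dn/k$. By Eq. (4), paths without repeated nodes contribute $sz+O(1)$ to $\mathbb E[sA]$. Node-disjoint pairs of such paths contribute $(sz)^2+O(n)$ to $\mathbb E[(sA)^2]$. A shape with $\nu$ nodes and $e$ edges has $O(n^{\nu-e})$ expected copies. Every remaining NB path contains a cycle, so it has $\nu-e\le0$. Every remaining pair is connected or has a cycle in one of its two components, so it has $\nu-e\le1$. This again gives Eq. (5).

Row normalization is bounded on nonnegative matrices and smooth near $w_\ell H^\ell$. It therefore differs from its first-order expansion at that point by at most a constant times the squared distance from it. Taking expectations and using Eq. (5) gives a bias of $O(1/n)=O(1/m)$.

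**(2)** Every entry of $Q_\ell-H^\ell$ has absolute value at most $\sum_{j<\ell}w_j/w_\ell$, and $w_\ell\ge f^2(d-1)^{\ell-1}$ for $d\ge1$.

In the tree walk, the weight cancels the probability of each stub choice after the first. Fix one of the finitely many patterns of repeated nodes. Each step after the first then contributes a factor 1 if it retraces an edge, and at most the current degree if it creates a node. When $J<\ell$, at most $\ell-2$ of these steps create a node. Hölder's inequality gives $\sum_{j<\ell}w_j=O(\mathbb ED_*^{\ell-2})$. This is $O(d^{\ell-2})$, because $D_*=d$ or $D_*\sim1+\mathrm{Poisson}(d)$. The ratio is therefore $O(1/d)$. ∎
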